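\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\orank}{orank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Off-diagonal Submatrices of Small Rank:\\
A Sharp Converse, Its Stability, and Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{itemize}
\item
Pan, Zhao and Svadlenka observed that if all but $r$ eigenvalues of a positive definite matrix form one cluster, then its off-diagonal submatrices have numerical rank at most $r$. We prove a converse.
\item
Over every field, a matrix whose off-diagonal submatrices have rank at most $r$ is a diagonal matrix plus a matrix of rank at most $2r$. This improves the known bound $3r$ and is sharp for every $r$. For a positive definite input the diagonal term can be chosen positive, and so diagonal scaling makes all but $2r$ eigenvalues equal.
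\item
For real symmetric matrices the decomposition is stable. Rank $2r+p$ suffices with an error factor $O(1+r/(p+1))$ in the spectral norm, whatever the size and the norm of the input. The coefficient 2 is again optimal.
\item
For diagonal blocks of arbitrary sizes the optimal coefficient in the exact problem is 4, and the bound $4r$ is stable as well.
\end{itemize}
\end{abstract}

\section{Introduction}\label{sintro}

\subsection{The question and the answer in brief}

Pan, Zhao and Svadlenka \cite[Section 6.3]{PZS} call an $n\times n$ matrix {\em strongly $(r,\xi)$-concentrated} if at least $n-r$ of its singular values lie within $\xi$ of one number. Their Theorem 6.3 states that every off-diagonal submatrix of such a matrix has numerical rank at most $r$ if the matrix is symmetric positive definite (spd). They conclude that it is hierarchically semiseparable (HSS), and in this way they link low-rank approximation and the Fast Multipole Method to the Conjugate Gradient algorithms.

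Their theorem gives more than this application uses. It covers all pairs of disjoint sets of rows and columns, and so the HSS structure survives every reordering of the unknowns. Which matrices have this property? It holds for the sum of a diagonal matrix and a matrix of rank $r$, and it is invariant under diagonal scaling. This suggests the following converse.

\begin{problem}\label{prob}
Suppose that every off-diagonal submatrix of $M$ lies within $\beta$ of a matrix of rank at most $r$. For which $k$ must $M$ be close to the sum of a diagonal matrix and a matrix of rank $k$, and how close? If $M$ is spd, does diagonal scaling make it strongly concentrated?
\end{problem}

For $\beta=0$ we show that the least such $k$ is $2r$, in both questions. For $\beta>0$ and real symmetric $M$ we show that the threshold is $2r-O(\sqrt r)\le k\le 2r$, with an error bound that does not depend on $n$.

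\subsection{Definitions and notation}\label{sdefs}

\begin{itemize}
\item
$M[S,T]$ is the submatrix of $M$ with row set $S$ and column set $T$. It is {\em off-diagonal} if $S\cap T=\emptyset$. Every off-diagonal submatrix lies in a {\em cut block} $M_S=M[S,S^c]$, where $S^c$ is the complement of $S$.
\item
$\orank(M)=\max_S\rank(M_S)$ is the {\em off-diagonal rank} of a square matrix $M$.
\item
$\|M\|$ and $\|M\|_F$ are the spectral and Frobenius norms, $M^*$ is the Hermitian transpose, and $M^+$ is the pseudo inverse. $A\preceq B$ means that $B-A$ is positive semidefinite.
\item
$\sigma_j(M)$ is the $j$th largest singular value, taken to be 0 if $j>\rank(M)$. Thus $\sigma_{k+1}(M-D)\le\varepsilon$ if and only if $M=D+L+E$ with $\rank(L)\le k$ and $\|E\|\le\varepsilon$.
\item
$\beta_r(M)=\max_S\sigma_{r+1}(M_S)$ is the least $\beta$ allowed in Problem \ref{prob}. Clearly $\beta_r(M)\le\sigma_{r+1}(M-D)$ for every diagonal matrix $D$.
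\item
${\bf e}_i$ is the $i$th coordinate vector, and $Z$ is the down-shift matrix, which has ones on its first subdiagonal and zeros elsewhere.
\item
When the indices are partitioned into {\em groups}, the sets $S$ in the definitions of $\orank(M)$ and $\beta_r(M)$ range only over unions of groups, and ``block diagonal'' refers to this partition. Unless a partition is mentioned, the groups are single indices.
\end{itemize}

\subsection{The exact converse}

\begin{theorem}\label{thexact}
Let $M$ be an $n\times n$ matrix over any field, and let $\orank(M)\le r$.

(i) There is a diagonal matrix $D$ over the same field with $\rank(M-D)\le 2r$.

(ii) If $M$ is real spd, then $D$ can be chosen with positive diagonal entries. In that case at least $n-2r$ eigenvalues of $D^{-1/2}MD^{-1/2}$ equal 1.

(iii) For no pair $r\ge1$, $n\ge 2r+1$ can the bound $2r$ be decreased, in part (i) or in part (ii).
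\end{theorem}

\subsection{The numerical converse}

The proof of Theorem \ref{thexact} counts dimensions and gives no information when $\beta_r(M)>0$. Our main numerical result has a different proof. As in low-rank approximation by random sampling, a parameter $p$ trades rank for accuracy.

\begin{theorem}\label{thnum}
(i) For every real symmetric matrix $M$ and all integers $r,p\ge0$ there is a real diagonal matrix $D$ such that
\begin{equation}\label{eqmain}
\sigma_{2r+p+1}(M-D)\le\Big(54+\frac{1980\,r}{p+1}\Big)\beta_r(M).
\end{equation}

(ii) If $r\ge1$ and $0\le k\le 2r-2\sqrt r$, then there is an spd matrix $M$ such that $\beta_r(M)=0$, while the infimum of $\sigma_{k+1}(M-D)$ over real diagonal matrices $D$ is positive.
\end{theorem}

Thus rank $2r$ suffices with an error factor $O(r)$, and rank $(2+\varepsilon)r$ suffices with a factor $O(1/\varepsilon)$ for $0<\varepsilon\le1$. For rank $(2-\varepsilon)r$ and large $r$ no finite factor exists. We have not optimized the constants in (\ref{eqmain}).

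\subsection{Diagonal blocks of arbitrary sizes}

An HSS matrix usually comes with diagonal blocks on which nothing is assumed. Allowing such blocks doubles the optimal coefficient.

\begin{theorem}\label{thblock}
Let the indices of a square matrix $M$ be partitioned into groups.

(i) Over any field, if $\orank(M)\le r$, then $\rank(M-D)\le 4r$ for some block diagonal matrix $D$.

(ii) Over any field, part (i) becomes false if 4 is replaced by a smaller constant.

(iii) For every complex matrix $M$ and all integers $r,p\ge0$ there is a block diagonal matrix $D$, real if $M$ is real, such that
$$\sigma_{4r+p+1}(M-D)\le 610\Big(1+\frac r{p+1}\Big)^{3/2}\beta_r(M).$$
\end{theorem}

With groups of size 1, part (iii) also gives a dimension-free answer to the first question of Problem \ref{prob} for nonsymmetric matrices.

\subsection{Related work and what is new}

The off-diagonal rank appears in factor analysis as Albert's ``ideal rank'' \cite{A44}, a lower bound on $\min_D\rank(M-D)$. Karam \cite{K26} calls these two numbers the disjoint rank and the essential rank, and bounds the second in terms of the first for tensors of every order. For matrices the best earlier bound known to us is $3r$ (cf. \cite[Section 4]{K26}). To obtain it, eliminate with a largest nonsingular off-diagonal submatrix and then discard $r$ rows and $r$ columns. Choosing that submatrix to have maximal volume, as in \cite{GT01}, controls individual entries of the error, and the passage to the spectral norm then costs a factor that grows with $n$.

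For $r=0$, dimension-free bounds are classical distance estimates for the algebra of diagonal matrices \cite[Chapter 9]{D88}. A qualitative relative of Problem \ref{prob} is the theorem of Johnson and Parrott \cite{JP72}: an operator that commutes with all diagonal operators modulo compact ones is diagonal plus compact. The computation of diagonal plus low-rank decompositions, and its hardness, are studied in \cite{MMW21}, \cite{TVX22} and \cite{FDHS25}. Our subject is their existence, and we make no claims about running time.

To our knowledge the sharp coefficients 2 and 4, the positivity in Theorem \ref{thexact}, and the stability at these ranks are new. We rely on the following earlier results and ideas.
\begin{itemize}
\item
Theorem \ref{thexact} rests on Lov\'asz's formula for matroid matching \cite{L80}. The use of the Borsuk--Ulam theorem in its part (ii) is close to Fan's covering theorem \cite{F52}.
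\item
Averaging leverage scores over the exchange of one index, as in Section \ref{sbasic}, is familiar from \cite{C15}.
\item
The skew-symmetric matrix of Section \ref{ssign} is Lov\'asz's matrix for matroid matching \cite{L79}. Weighting by a determinant is the idea of volume sampling \cite{DRVW06}.
\item
The Cauchy averaging of a resolvent in Section \ref{scauchy} is due to Lloyd \cite{L69}.
\item
Part (ii) of Theorem \ref{thnum} applies Ledermann's count of parameters \cite{L37}. Part (ii) of Theorem \ref{thblock} uses acyclic digraphs with small directed cuts, whose existence was proved in \cite{ABGLS07}.
\end{itemize}

\subsection{Plan of the paper}

\begin{itemize}
\item
Sections \ref{sexact}, \ref{snum} and \ref{sblock} prove Theorems \ref{thexact}, \ref{thnum} and \ref{thblock}, respectively.
\item
Section \ref{sconcl} returns to HSS matrices and Conjugate Gradients and lists what remains open.
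\item
The Appendix states the known results used in the proofs.
\end{itemize}

\section{Exact Representation: Proof of Theorem \ref{thexact}}\label{sexact}

\subsection{Reading the diagonal from one matrix-by-vector product}

\begin{lemma}\label{levector}
Let $M$ be an $n\times n$ matrix over a field $\mathbb F$, and write $\nu=\orank(M)$. There is a subspace $\mathcal W\subseteq\mathbb F^n$ of dimension $w\le\nu$ with the following property. Suppose that ${\bf y}^T{\bf x}=0$ for all ${\bf y}\in\mathcal W$, that $x_i\ne0$ for all $i$ in a set $T$ of at least $n-w$ indices, and that $D=\diag(d_i)$ satisfies
$$d_i=(M{\bf x})_i/x_i\quad\text{for } i\in T.$$
Then $\rank(M-D)\le2\nu$.
\end{lemma}

\begin{proof}
Write ${\bf m}_i=M^T{\bf e}_i$. For every $i$ such that ${\bf m}_i$ is not a multiple of ${\bf e}_i$, let $\mathcal L_i$ be the plane spanned by ${\bf e}_i$ and ${\bf m}_i$.

The vectors ${\bf e}_i$ and ${\bf m}_i$, for $i\in S$, span a space of dimension $|S|+\rank(M_S)$. Hence the planes indexed by $S$ have a direct sum if and only if $M_S$ has full row rank. Moreover, if $S'\subseteq S$ indexes independent rows of $M_S$, then $M_{S'}$ has full row rank. So the largest number of our planes having a direct sum is $\nu$.

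Theorem \ref{thlovasz} now supplies a subspace $\mathcal W$ of dimension $w$ and subspaces $\mathcal V_j\supseteq\mathcal W$ of dimensions $w+v_j$ such that each plane $\mathcal L_i$ lies in some $\mathcal V_j$ and
$$\nu=w+\sum_j\lfloor v_j/2\rfloor .$$

Let $\mathcal K=\{{\bf y}:{\bf y}^T{\bf x}=0\}$ and let $i\in T$. Then ${\bf m}_i-d_i{\bf e}_i\in\mathcal K$ and ${\bf e}_i\notin\mathcal K$. If ${\bf m}_i$ is a multiple of ${\bf e}_i$, it follows that ${\bf m}_i-d_i{\bf e}_i=0$. Otherwise $\mathcal L_i\subseteq\mathcal V_j$ for some $j$, and ${\bf m}_i-d_i{\bf e}_i$ lies in $\mathcal V_j\cap\mathcal K$. This space contains $\mathcal W$ and misses ${\bf e}_i$, and so its dimension is $w+v_j-1\le w+2\lfloor v_j/2\rfloor$.

Therefore the rows of $M-D$ indexed by $T$ span a space of dimension at most $w+2\sum_j\lfloor v_j/2\rfloor=2\nu-w$. There are at most $w$ other rows.
\end{proof}

\subsection{The choice of the vector: completion of the proof}

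{\bf Part (i).} Choose a set $T$ of $n-w$ indices such that the vectors ${\bf e}_i$, $i\in T$, form a basis of $\mathbb F^n$ modulo $\mathcal W$. There is a linear functional ${\bf y}\mapsto{\bf y}^T{\bf x}$ that vanishes on $\mathcal W$ and equals 1 on each of these vectors. Apply Lemma \ref{levector}.

\medskip\noindent
{\bf Part (ii).} Write $m=n-w$, and note that $m\ge1$ because $w\le\nu\le n/2$. For unit vectors ${\bf x}$ of the $m$-dimensional space $\mathcal W^\perp$ define ${\bf u}({\bf x})\in\mathbb R^n$ by
$$u_i({\bf x})=x_i\max\{0,\;x_i(M{\bf x})_i\}.$$
This map is continuous and odd. It never vanishes because ${\bf x}^TM{\bf x}>0$.

Let $V$ be a real $(m-1)\times n$ Vandermonde matrix with distinct nodes. Theorem \ref{thbu} gives a point ${\bf x}$ with $V{\bf u}({\bf x})=0$. Any $m-1$ columns of $V$ are independent, and so the support $T$ of ${\bf u}({\bf x})$ has at least $m$ elements. (For $m=1$ any unit vector in $\mathcal W^\perp$ will do.) For $i\in T$ we have $(M{\bf x})_i/x_i>0$. Set $d_i=1$ for $i\notin T$ and apply Lemma \ref{levector}.

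\medskip\noindent
{\bf Part (iii).} Let $M=3I+Z+Z^T$ have order $2r+1$. Over the reals it is spd. Each cut block has at most $r$ rows or at most $r$ columns. For any diagonal $D$, deleting the first row and the last column of $M-D$ leaves a unit triangular matrix of order $2r$, so that $\rank(M-D)\ge2r$. For larger $n$ use $\diag(M,I)$. \qed

\section{Stable Approximation: Proof of Theorem \ref{thnum}}\label{snum}

We first obtain a coarse bound with rank $8r$. It reduces the problem to matrices of rank $O(r)$, for which estimates of traces do not involve $n$. We then find a subspace of codimension at most $2r$ that serves as an approximate null space, except at coordinates where it is nearly zero. A random change of the diagonal handles those coordinates.

In Sections \ref{sbasic} and \ref{scoarse} the matrix may be complex and nonsymmetric and the groups are arbitrary, since we use these results again in Section \ref{sblock}. For a real input all matrices in these two subsections are chosen real.

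\subsection{From cut blocks to commutators: a basic step}\label{sbasic}

Let $\Pi_1,\dots,\Pi_h$ be the coordinate projectors onto the groups, let $n>2r$, and let $\beta\ge\beta_r(M)$. For $\lambda\in\{-1,1\}^h$ define
$$\Lambda=\sum_i\lambda_i\Pi_i,\qquad X(\lambda)=\tfrac12(M\Lambda-\Lambda M).$$
If $S$ is the union of the groups with $\lambda_i=1$, then the only nonzero blocks of $X(\lambda)$ are $-M_S$ and $M_{S^c}$. Hence $\sigma_{2r+1}(X(\lambda))\le\beta$. Fix an SVD of each $X(\lambda)$. Let $P(\lambda)$ and $Q(\lambda)$ be the orthogonal projectors onto the spans of its last $n-2r$ right and left singular vectors, respectively. Then
\begin{equation}\label{eqPQ}
\|X(\lambda)P(\lambda)\|\le\beta,\qquad\|Q(\lambda)X(\lambda)\|\le\beta .
\end{equation}

Let $\lambda^i$ denote $\lambda$ with its $i$th sign reversed, and write
$$P_i=P(\lambda^i),\qquad \ell_i=\tr\big(\Pi_i(I-P_i)\big)=\|(I-P_i)\Pi_i\|_F^2 .$$
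If $\lambda$ is uniformly distributed, then so is each $\lambda^i$. Therefore
\begin{equation}\label{eqlev}
\mathbb E\sum_i\ell_i=\mathbb E\tr(I-P(\lambda))=2r .
\end{equation}

Fix $\lambda$ and a threshold $\eta$ with $0<\eta<1$. Let $C_i=\Pi_iP_i\Pi_i$, and let $G_i\preceq\Pi_i$ be the spectral projector of $C_i$ for its eigenvalues in $[\eta,1]$. Define
\begin{equation}\label{eqD}
U_i=P_i\Pi_iC_i^+G_i,\qquad D=\sum_i\Pi_iMU_i,\qquad G=\sum_iG_i .
\end{equation}
The matrix $D$ is block diagonal, and $G$ is an orthogonal projector.

\begin{lemma}\label{lebasic}
With this notation,

(i) $\rank(I-G)\le(1-\eta)^{-1}\sum_i\ell_i$,

(ii) $(M-D)G_i=\lambda_i\big(X(\lambda)-X(\lambda^i)\big)U_i$, and

(iii) $\|Q(\lambda)(M-D)G_i\|\le2\beta/\sqrt\eta$.
\end{lemma}

\begin{proof}
The matrix $\Pi_i-C_i$ is positive semidefinite and has trace $\ell_i$. On the range of $\Pi_i-G_i$ its eigenvalues exceed $1-\eta$. This gives part (i).

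Next, $\Pi_iU_i=C_iC_i^+G_i=G_i$ and $DG_i=\Pi_iMU_i$. Thus $(M-D)G_i=(M\Pi_i-\Pi_iM)U_i$. Part (ii) follows because $X(\lambda)-X(\lambda^i)=\lambda_i(M\Pi_i-\Pi_iM)$.

Finally, $U_i^*U_i=G_iC_i^+G_i$, so that $\|U_i\|\le1/\sqrt\eta$, and $U_i=P_iU_i$. Part (iii) now follows from part (ii) and (\ref{eqPQ}).
\end{proof}

\subsection{Reduction to matrices of rank at most $8r$}\label{scoarse}

\begin{lemma}\label{lecoarse}
Write $\beta=\beta_r(M)$. Then $M=D_0+L+E$, where $D_0$ is block diagonal,
$$\rank(L)\le8r,\qquad\|E\|\le10\beta,\qquad\beta_r(L)\le11\beta .$$
If $M$ is real symmetric and the groups are single indices, then $L$ can be chosen real symmetric.
\end{lemma}

\begin{proof}
For $n\le8r$ take $L=M$. Otherwise use (\ref{eqlev}) to fix $\lambda$ with $\sum_i\ell_i\le2r$, and apply Lemma \ref{lebasic} with $\eta=1/3$. Writing $N=M-D$ and $Q=Q(\lambda)$, we have
$$\rank(I-G)\le3r,\qquad\|QNG_i\|^2\le12\beta^2\quad\text{for all } i.$$

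Let $k=5r+1\le\rank(G)$. Choose an $n\times k$ matrix $V$ with orthonormal columns in the range of $G$ such that $\sigma_k(NV)=\sigma_k(NG)$. Then $\sigma_{8r+1}(N)\le\sigma_k(NV)$ by (\ref{eqweyl}).

Take a new uniformly distributed sign vector $\mu$ and put $\Gamma=\sum_i\mu_i\Pi_i$. Since $\Gamma V=\sum_i\mu_iG_iV$,
$$\mathbb E\|QN\Gamma V\|_F^2=\sum_i\|QNG_iV\|_F^2\le12\beta^2\sum_i\|G_iV\|_F^2=12k\beta^2 .$$
So for some $\mu$ we have $\sigma_{r+1}(QN\Gamma V)^2\le12k\beta^2/(r+1)\le60\beta^2$.

The matrices $D$ and $\Gamma$ commute, whence $N\Gamma-\Gamma N=2X(\mu)$ and
$$\Gamma NV=(I-Q)N\Gamma V+QN\Gamma V-2X(\mu)V .$$
The first term has rank at most $2r$, and $\sigma_{2r+1}(X(\mu)V)\le\beta$. Now (\ref{eqweyl}) gives $\sigma_k(NV)\le(\sqrt{60}+2)\beta\le10\beta$.

Let $D_0=D$, and let $L$ be a best approximation of $N$ of rank at most $8r$. In the symmetric case obtain it by truncating an eigendecomposition. The cut blocks of $L$ and $M-E$ coincide, and so $\beta_r(L)\le\beta+\|E\|$.
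\end{proof}

\subsection{The choice of a sign multiplier}\label{ssign}

For the rest of Section \ref{snum} the groups are single indices. Let $A$ be a real symmetric matrix with columns ${\bf a}_i$. For $\lambda\in\{-1,1\}^n$ define
$$Y=A\Lambda-\Lambda A=\sum_i\lambda_i({\bf a}_i{\bf e}_i^T-{\bf e}_i{\bf a}_i^T),\qquad H=(I+Y^TY)^{-1},$$
and let
$$g_i=({\bf e}_i^TH{\bf e}_i)({\bf a}_i^TH{\bf a}_i)-({\bf e}_i^TH{\bf a}_i)^2\ge0 .$$
The matrix $H$ is a smoothed projector onto the null space of $Y$. The Gram determinant $g_i$ measures how far ${\bf a}_i$ and ${\bf e}_i$ are from being parallel after this projection.

\begin{lemma}\label{lesign}
There is a sign vector $\lambda$ for which $\sum_ig_i\le\frac12\tr(I-H)$.
\end{lemma}

\begin{proof}
The matrix $Y$ is real skew-symmetric. Hence $f(\lambda)=\det(I+Y)$ is positive, and $R=(I+Y)^{-1}=H-YH$ has symmetric part $H$. So we can write
$${\bf e}_i^TR{\bf a}_i=s_i+\kappa_i,\qquad{\bf a}_i^TR{\bf e}_i=s_i-\kappa_i,\qquad\text{where } s_i={\bf e}_i^TH{\bf a}_i .$$
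Adding $t$ to $\lambda_i$ changes $Y$ by a matrix of rank at most 2 and multiplies $f$ by
$$\det\begin{pmatrix}1+t(s_i+\kappa_i)&t\,{\bf e}_i^TH{\bf e}_i\\ -t\,{\bf a}_i^TH{\bf a}_i&1-t(s_i-\kappa_i)\end{pmatrix}=(1+t\kappa_i)^2+t^2g_i .$$
For $t=-2\lambda_i$ this gives
$$f(\lambda^i)-f(\lambda)=4f(\lambda)\,(g_i+\kappa_i^2-\lambda_i\kappa_i).$$
The sum of the left-hand side over all sign vectors is 0. Therefore $\sum_\lambda f(\lambda)(g_i-\lambda_i\kappa_i)\le0$ for every $i$. Furthermore
$$2\sum_i\lambda_i\kappa_i=\tr(RY)=\tr(I-R)=\tr(I-H).$$
Summing over $i$ we obtain $\sum_\lambda f(\lambda)\big(\sum_ig_i-\frac12\tr(I-H)\big)\le0$. All weights $f(\lambda)$ are positive, and the lemma follows.
\end{proof}

\subsection{A random change of the diagonal}\label{scauchy}

A bound on $g_i$ says little about the $i$th column when ${\bf e}_i^TH{\bf e}_i$ is tiny. There can be about $2r$ such indices, and discarding them would double the rank. The next lemma lets us keep them.

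\begin{lemma}\label{lecauchy}
Let $N$ be real symmetric, let $\Theta$ be diagonal with nonnegative entries, and let $x>0$. Write $N_t=N+t\Theta$, where $t$ is a real random variable with density $1/(\pi(1+t^2))$. Then
$$\mathbb E\big[N_t^2(N_t^2+x^2I)^{-1}\big]\preceq\Phi,\qquad\text{where }\ \Phi=\frac1x\Big(\Theta+N(xI+\Theta)^{-1}N\Big).$$
\end{lemma}

\begin{proof}
Let ${\rm i}=\sqrt{-1}$. If ${\rm Im}\,z\le0$, then the Hermitian part of $xI+{\rm i}(N+z\Theta)$ is $xI-({\rm Im}\,z)\Theta\succeq xI$. So the inverse of this matrix is holomorphic, and has norm at most $1/x$, on the closed lower half-plane. By Poisson's formula its mean over $z=t$ is its value at $z=-{\rm i}$, that is,
\begin{equation}\label{eqlloyd}
\mathbb E\,(xI+{\rm i}N_t)^{-1}=(xI+\Theta+{\rm i}N)^{-1}.
\end{equation}
For $B$ positive definite and $C$ Hermitian, the Hermitian part of $(B+{\rm i}C)^{-1}$ is
$$(B+{\rm i}C)^{-1}B(B-{\rm i}C)^{-1}=(B+CB^{-1}C)^{-1}.$$
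Take Hermitian parts in (\ref{eqlloyd}) and multiply by $x$. This gives $\mathbb E\,[x^2(x^2I+N_t^2)^{-1}]=(I+\Phi)^{-1}$. The expected value in the lemma is thus $I-(I+\Phi)^{-1}\preceq\Phi$.
\end{proof}

\subsection{The upper bound: completion of the proof}

Write $\beta=\beta_r(M)$. If $\beta=0$, then (\ref{eqmain}) follows from Theorem \ref{thexact}. Otherwise take the decomposition $M=D_0+L+E$ of Lemma \ref{lecoarse}, put $A=L/(22\beta)$, and choose $\lambda$ by Lemma \ref{lesign}.

The nonzero singular values of $Y$ are those of a cut block $L_S/(11\beta)$, each repeated twice. That block has rank at most $8r$, and at most $r$ of its singular values exceed 1. Hence
\begin{equation}\label{eqtrace}
\tr(I-H)\le2\Big(r+\frac{7r}2\Big)=9r,\qquad\sum_ig_i\le\frac{9r}2 .
\end{equation}
Let $P$ be the spectral projector of $Y^TY$ for its eigenvalues in $[0,1]$. Then
\begin{equation}\label{eqP}
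\rank(P)\ge n-2r,\qquad P\preceq2H .
\end{equation}

Define
$$h_i={\bf e}_i^TH{\bf e}_i>0,\qquad N=A-\diag\big({\bf e}_i^TH{\bf a}_i/h_i\big),\qquad q_i={\bf e}_i^TNHN{\bf e}_i .$$
Expanding $q_i$ shows that $h_iq_i=g_i$. Let $J=\{i:h_i<1/2\}$, so that $|J|\le18r$ by (\ref{eqtrace}). Define $\Theta=\diag(\theta_i)$ by $\theta_i=\sqrt{q_i/h_i}$ for $i\in J$ and $\theta_i=0$ for $i\notin J$, and put
$$x=2+\frac{90r}{p+1}.$$
For the matrix $\Phi$ of Lemma \ref{lecauchy} we obtain
\begin{align*}
x\tr(H\Phi)&=\sum_i\Big(\theta_ih_i+\frac{q_i}{x+\theta_i}\Big)
\le2\sum_{i\in J}\sqrt{g_i}+\frac2x\sum_{i\notin J}g_i\\
&\le2\sqrt{18r\cdot\frac{9r}2}+\frac{9r}x\le\frac{45r}2 .
\end{align*}

Write $\Psi_t=N_t^2(N_t^2+x^2I)^{-1}$. By Lemma \ref{lecauchy} and (\ref{eqP}),
$$\mathbb E\tr(P\Psi_t)\le\tr(P\Phi)\le2\tr(H\Phi)\le\frac{45r}x<\frac{p+1}2 .$$
Fix a real $t$ with $\tr(P\Psi_t)<(p+1)/2$.

Suppose that $N_t$ had $2r+p+1$ eigenvalues of absolute value at least $x$. By (\ref{eqP}), the span of their eigenvectors would meet the range of $P$ in a subspace of dimension at least $p+1$. Every unit vector ${\bf v}$ of that subspace would satisfy ${\bf v}^T\Psi_t{\bf v}\ge1/2$. Since $\Psi_t\succeq0$, this would give $\tr(P\Psi_t)\ge(p+1)/2$, a contradiction. So $\sigma_{2r+p+1}(N_t)<x$.

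The matrix $22\beta N_t+E$ differs from $M$ only on the diagonal, and
$$\sigma_{2r+p+1}(22\beta N_t+E)\le(22x+10)\beta .$$
This is (\ref{eqmain}). \qed

\subsection{Optimality of the coefficient 2}

Let $n=2r+1$, so that $\beta_r(M)=0$ for every $n\times n$ matrix $M$. Let $\mathcal A$ be the set of sums $D+L$, where $D$ is real diagonal and $L$ is real symmetric of rank at most $k$. For real symmetric $M$, the infimum of $\sigma_{k+1}(M-D)$ is the distance from $M$ to $\mathcal A$.

Write $c=n-k\ge2\sqrt r+1$. Among symmetric matrices, those of rank at most $k$ have codimension
$$c(c+1)/2\ge2r+3\sqrt r+1>n .$$
The diagonal supplies only $n$ more parameters. So the semialgebraic set $\mathcal A$ has positive codimension, and its closure has empty interior. The spd matrices form an open set, and therefore one of them lies at a positive distance from $\mathcal A$. This proves part (ii) of Theorem \ref{thnum}. \qed

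\section{Diagonal Blocks: Proof of Theorem \ref{thblock}}\label{sblock}

In this section $i$ denotes one of the $h$ groups, and $S$ and $T$ denote sets of groups.

\subsection{The exact bound}

For $i\in S$ let
$$c_i(S)=\rank M[S\setminus i,\,S^c\cup i]-\rank M[S\setminus i,\,S^c],\qquad c(S)=\sum_{i\in S}c_i(S).$$
The vectors ${\bf y}$ for which the equation $M[S\setminus i,i]\,{\bf y}=M[S\setminus i,S^c]\,{\bf z}$ has a solution ${\bf z}$ form a subspace of codimension $c_i(S)$. On this subspace choose a solution that depends linearly on ${\bf y}$, and choose the $i$th block $D_i$ of $D$ so that $D_i{\bf y}=M[i,i]\,{\bf y}-M[i,S^c]\,{\bf z}$. Then $(M-D)[S,i]\,{\bf y}=M_S{\bf z}$ on this subspace.

It follows that the rows of $M-D$ in $S$ have rank at most $r+c(S)$. Define the remaining blocks of $D$ in the same way from $S^c$. Then
$$\rank(M-D)\le2r+c(S)+c(S^c).$$

The substitution $T=S\setminus i$ gives
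$$\sum_Sc(S)=\sum_T\sum_{i\notin T}\big(\rank M[T,T^c]-\rank M[T,T^c\setminus i]\big).$$
Build $M_T$ by appending its block columns in a fixed order. The rank gained at block column $i$ is at least the rank that it would add if it came last. So each inner sum is at most $\rank(M_T)\le r$. Thus $c(S)+c(S^c)$ has mean at most $2r$ over all $S$, and part (i) follows. \qed

\subsection{Optimality of the coefficient 4}

Consider a directed multigraph with $m$ arcs on an ordered set of vertices, where every arc leads to a later vertex. The vertices will be our groups. For each arc $a$ put an index $a^-$ into the group of its tail and an index $a^+$ into the group of its head. Let $M$ have ones in the positions $(a^-,a^+)$ and zeros elsewhere. Then $\rank(M_S)$ is the number of arcs leaving $S$.

Let $D$ be block diagonal, and consider the $m\times m$ submatrix of $M-D$ with rows $a^-$ and columns $b^+$. Its diagonal entries are 1. An entry with $a\ne b$ can be nonzero only if the head of $b$ is the tail of $a$. Ordering the arcs by their tails makes this submatrix unit triangular. Hence $\rank(M-D)\ge m$.

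It remains to find a multigraph in which not much more than $m/4$ arcs leave any set (cf. \cite{ABGLS07}). Let the vertices be the binary words of length $q$ in lexicographic order. If $u<v$ have a longest common prefix of length $j$, draw $2^j$ arcs from $u$ to $v$. Each $j=0,\dots,q-1$ contributes $4^{q-1}$ arcs. So a uniformly random arc is obtained by choosing a uniform $j$, a uniform word $w$ of length $j$, and independent uniform extensions of $w0$ and $w1$.

Fix $S$. Let $\varphi(w)$ be the fraction of the extensions of $w$ that lie in $S$, and let $\Delta=(\varphi(w0)-\varphi(w1))/2$. Along the prefixes of a random word, $\varphi$ is a martingale with increments $\pm\Delta$, and its final value has variance at most $1/4$. Therefore $\mathbb E\Delta^2\le1/(4q)$ for our random $j$ and $w$. The fraction of the arcs that leave $S$ is
$$\mathbb E\big[\varphi(w0)(1-\varphi(w1))\big]\le\mathbb E\Big(\frac12+\Delta\Big)^2\le\frac14\Big(1+\frac1{\sqrt q}\Big)^2 .$$
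Let $q\to\infty$ to obtain part (ii). \qed

\subsection{The numerical bound}

Write $\beta=\beta_r(M)$. By part (i) we may assume that $\beta>0$, and clearly we may assume that $n>2r$. Take $M=D_0+L+E$ from Lemma \ref{lecoarse}. Apply the construction of Section \ref{sbasic} to $L$, with $\gamma=11\beta$ in place of $\beta$, with a uniformly random $\lambda$, and with
$$\eta=\frac1{4u},\qquad\text{where } u=1+\frac r{p+1}.$$
Write $N=L-D$ and $Q=Q(\lambda)$.

Now $\rank(X(\lambda))\le16r$, and so both $\|QX(\lambda)\|_F^2$ and $\|X(\lambda)P(\lambda)\|_F^2$ are at most $14r\gamma^2$. Part (ii) of Lemma \ref{lebasic}, the bound $\|C_i^+G_i\|\le1/\eta$, and the equation $P_i\Pi_i=\Pi_i-(I-P_i)\Pi_i$ give
$$\eta\,\|QNG_i\|_F\le\|QX(\lambda)\Pi_i\|_F+\gamma\sqrt{\ell_i}+\|X(\lambda^i)P(\lambda^i)\Pi_i\|_F .$$
Square, sum over $i$, and use (\ref{eqlev}) and the uniform distribution of $\lambda^i$:
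$$\mathbb E\|QNG\|_F^2\le3\eta^{-2}(14+2+14)r\gamma^2=1440\,u^2r\gamma^2 .$$

Put $x=\sqrt{2880}\,u^{3/2}\gamma$. Since $N=(I-Q)NG+N(I-G)+QNG$, the number of singular values of $N$ that exceed $x$ is at most
$$2r+\rank(I-G)+\|QNG\|_F^2/x^2 .$$
By part (i) of Lemma \ref{lebasic} and (\ref{eqlev}), the mean of this quantity is at most
$$2r+\frac{2r}{1-\eta}+\frac r{2u}=4r+\frac{2r}{4u-1}+\frac r{2u}<4r+p+1 .$$
Hence $\sigma_{4r+p+1}(N)\le x$ for some $\lambda$. Then $\sigma_{4r+p+1}(M-D_0-D)\le x+10\beta\le610\,u^{3/2}\beta$, which is part (iii). \qed

\section{Conclusions: Two Applications and Open Problems}\label{sconcl}

\subsection{Matrices that are HSS in every ordering}

Take diagonal blocks of size 1. Following \cite[Section 6.2]{PZS}, call a matrix $(r,r)$-HSS if its submatrices lying strictly above or strictly below the diagonal have rank at most $r$. Every simultaneous reordering of the rows and columns of $M$ has this property if and only if $\orank(M)\le r$.

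By Theorem \ref{thexact} such a matrix needs no hierarchy of generators. It has the form $D+UV$, with $U$ of size $n\times2r$ and $V$ of size $2r\times n$. Given this form, we can multiply it by a vector in at most $(8r+1)n$ arithmetic operations. Theorems \ref{thnum} and \ref{thblock} give the corresponding statements for approximate HSS structure, and their error bounds do not grow with $n$.

\subsection{Diagonal scaling for Conjugate Gradients}

If $M$ is spd and $\orank(M)\le r$, then part (ii) of Theorem \ref{thexact} yields a diagonal preconditioner that leaves at most $2r+1$ distinct eigenvalues. With it the Conjugate Gradient algorithm terminates in at most $2r+1$ steps in exact arithmetic. Here is a numerical counterpart.

\begin{corollary}\label{cocg}
Let $M$ be spd with smallest eigenvalue $\alpha$. Let $k=2r+p$, and suppose that the right-hand side $\varepsilon$ of (\ref{eqmain}) is less than $\alpha$. Then $\widehat D^{-1/2}M\widehat D^{-1/2}$ is strongly $(2k,\varepsilon/(\alpha-\varepsilon))$-concentrated about 1 for some positive diagonal matrix $\widehat D$.
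\end{corollary}

\begin{proof}
Take $D=\diag(d_i)$ from Theorem \ref{thnum}, and let $T=\{i:d_i<\alpha-\varepsilon\}$. Unit vectors ${\bf v}$ supported on $T$ satisfy ${\bf v}^T(M-D){\bf v}>\varepsilon$, and so $|T|\le k$. Define $\widehat D$ by raising these entries of $D$ to $\alpha-\varepsilon$. Then $\sigma_{2k+1}(M-\widehat D)\le\varepsilon$, and therefore
$$\sigma_{2k+1}(\widehat D^{-1/2}M\widehat D^{-1/2}-I)\le\varepsilon/(\alpha-\varepsilon).\qedhere$$
\end{proof}

\subsection{What remains open}

\begin{itemize}
\item
We do not know whether the error factor in (\ref{eqmain}) must grow with $r$ when $p=0$.
\item
For nonsymmetric matrices with groups of size 1, the exact coefficient is 2, but our dimension-free numerical bound has coefficient 4. For arbitrary groups we have proved that 4 is optimal only in the exact problem.
\item
Positivity of the diagonal costs no rank in Theorem \ref{thexact}, but it doubles the rank in Corollary \ref{cocg}. We do not know whether this loss is necessary.
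\end{itemize}

\appendix

\section{Appendix: Auxiliary Results}

\begin{theorem}\label{thlovasz}
{\rm (Lov\'asz \cite{L80}; see also \cite[Chapter 43]{S03}.)}
Let $\{\mathcal L_i\}$ be a finite family of two-dimensional subspaces of $\mathbb F^n$, where $\mathbb F$ is any field. The largest number of its members whose sum is direct equals the minimum of
$$\dim\mathcal W+\sum_j\Big\lfloor\frac{\dim\mathcal V_j-\dim\mathcal W}2\Big\rfloor,\qquad\text{where }\ \mathcal V_j=\mathcal W+\sum_{i\in K_j}\mathcal L_i ,$$
over all subspaces $\mathcal W\subseteq\mathbb F^n$ and all partitions of the index set into classes $K_j$.
\end{theorem}

\begin{theorem}\label{thbu}
{\rm (Borsuk--Ulam; see \cite[Section 2.1]{M03}.)}
A continuous odd map from the unit sphere of $\mathbb R^m$ to $\mathbb R^{m-1}$ has a zero.
\end{theorem}

We also use Weyl's inequality
\begin{equation}\label{eqweyl}
\sigma_{a+b+1}(A+B)\le\sigma_{a+1}(A)+\sigma_{b+1}(B),\qquad a,b\ge0,
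\end{equation}
and the fact that neither a polynomial map nor the passage to the closure increases the dimension of a semialgebraic set \cite[Section 2.8]{BCR98}.

\end{document}
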